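# Online Markov Decision Processes Can Make Plain Multiplicative Weights Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the two basic learners of an Online Markov Decision Process (OMDP) with a strategic adversary, MDP-Expert and Multiplicative Weights Update, can converge in the last round to a mixed Nash equilibrium. In generic zero-sum matrix games they cannot. In OMDPs they can, when the adversary learns from the expected payoff that it actually receives. We give an explicit *lag index* whose sign decides local convergence at small step sizes in almost every game. Whenever actions have any effect on transitions, there is an open set of games in which play converges to a mixed equilibrium from every interior starting point. The rate is geometric for constant steps and polynomial for steps of order $1/\sqrt t$. For two random loss vectors on a slowly mixing, weakly controlled chain, asymptotically half of the mixed equilibria attract globally. Finally, we determine when potential-based shaping, which leaves the game unchanged, can switch convergence on and off.

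## 1 Introduction

In an OMDP, an agent controls a Markov chain while its loss function changes from round to round (Even-Dar, Kakade and Mansour 2009). Dinh et al. (2021) let a no-regret learner choose these losses. They showed that when the agent runs MDP-Expert (MDP-E), its policy regret is sublinear and average play approaches a Nash equilibrium (NE).

Convergence of the strategies themselves is a separate matter. Multiplicative Weights Update (MWU) cycles or diverges around mixed equilibria of zero-sum matrix games. Motivated by this, Dinh et al. obtained last-round convergence with a different algorithm, in which the agent knows its equilibrium policy. This leaves a prior question: *do the unmodified algorithms really fail to converge in an OMDP?*

The answer depends on a distinction that matrix games lack. The adversary is paid according to the actual state-action distribution $v_t$, which trails the stationary distribution $d_{\pi_t}$ of the current policy. Lemma 1 of Dinh et al. shows that against MDP-E the two give the same regret up to $O(\sqrt T)$, and their analysis proceeds with $d_{\pi_t}$. For the last round, however, the difference has the same order as the discretisation error that drives MWU away from equilibrium, and it can have the opposite sign.

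We make three contributions.

- **A criterion.** With feedback $d_{\pi_t}$, regular mixed equilibria are unstable (Theorem 1). With feedback $v_t$, the sign of an explicit index decides local convergence in almost every game (Theorem 2).
- **Global convergence.** A kernel admits an open set of games with a globally attracting regular mixed NE exactly when actions affect transitions (Theorems 3 and 4). In a random model, asymptotically half of the mixed equilibria are of this kind (Theorem 5).
- **Dependence on shaping.** In almost every game whose NE randomises between actions with different transition laws, one potential-based shaping makes the NE attracting and another makes it unstable. For generic kernels and small supports, the attraction can be made global (Theorem 6).

## 2 Related Work

*Table 1: Last-round behaviour at mixed equilibria.*

| Setting | Learners | Outcome |
|---|---|---|
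| Generic zero-sum matrix games | Plain MWU | No convergence |
| Matrix games, constrained MDPs | Optimistic or regularised | Convergence |
| OMDPs, stationary feedback | Agent knows the NE | Convergence |
| OMDPs, actual feedback (this paper) | Plain MDP-E and MWU | Criterion; global convergence on open sets |

Mertikopoulos, Papadimitriou and Piliouras (2018) proved recurrence of continuous-time regularised learning in zero-sum games with an interior NE. Bailey and Piliouras (2018) proved divergence of MWU in discrete time, and Flokas et al. (2020) ruled out asymptotically stable mixed equilibria in general finite games. Geng et al. (2026) extended the obstruction to interior equilibria of stochastic games, for actor-critic dynamics without exploration. In all these models the feedback is a function of the current strategies. Our results show that the obstruction can disappear once the state distribution has its own dynamics.

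Positive results usually modify the learners. Examples are optimism (Daskalakis and Panageas 2019), derivative action (Shamma and Arslan 2005; Stooke, Achiam and Abbeel 2020), and optimistic or regularised methods for constrained MDPs (Moskovitz et al. 2023; Ding et al. 2023). Our mechanism resembles derivative action, but the Markov chain supplies it.

Payoffs with their own dynamics have been studied in population games (Fox and Shamma 2013), as have implementation lags (Omelchenko 2026). The closest calculation to ours is by Fujimoto, Abe and Ariu (2025). In unconstrained Matching Pennies, they find a growth rate proportional to delay minus optimism plus $1/2$. Our index is an analogue for general OMDPs, where each mode of oscillation has its own effective delay, which may be negative.

Potential-based shaping is due to Ng, Harada and Russell (1999). Our proofs use several standard devices: Poisson-equation correctors (Benveniste, Métivier and Priouret 1990), first-order averaging, cross terms in Lyapunov functions, invariant cones, and genericity arguments in the style of Harsanyi (1973).

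## 3 Problem Formulation & Preliminaries

An OMDP has finite state and action sets $S,A$, a kernel $P$, and loss vectors $l^1,\dots,l^L\in\mathbb R^{S\times A}$. Write $l_y=\sum_jy_jl^j$. A common positive affine map puts the losses in $[0,1]$ and only rescales step sizes, so we allow real losses.

A policy $\pi$ has transition matrix $P_\pi$, stationary state distribution $\nu_\pi$, and stationary state-action distribution $d_\pi(s,a)=\nu_\pi(s)\pi(a|s)$. We use the mixing and positivity assumptions of Dinh et al.

**Assumption 1.** There is $\gamma<1$ such that $\|\xi P_\pi\|_1\le\gamma\|\xi\|_1$ for all $\pi$ and all $\xi$ with sum zero. Also, $\nu_\pi(s)>0$ for all $\pi,s$.

For a loss $f$, put $f_\pi(s)=\sum_a\pi(a|s)f(s,a)$. Its value, $Q$-function and advantage are
$$V_{\pi,f}=\sum_{n\ge0}\big(P_\pi^nf_\pi-\langle f,d_\pi\rangle\big),\qquad Q_{\pi,f}=f-\langle f,d_\pi\rangle+PV_{\pi,f},\qquad G_{\pi,f}=Q_{\pi,f}-V_{\pi,f}.$$
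A function of the state is also regarded as a loss. Averaging $G_{\pi,f}$ under $d_{\pi'}$, and then differentiating, gives the standard identities
$$\langle f,d_{\pi'}-d_\pi\rangle=\langle G_{\pi,f},d_{\pi'}\rangle,\tag{1}$$
$$\partial_\pi\langle f,d_\pi\rangle[\delta\pi]=\sum_{s,a}\nu_\pi(s)\,\delta\pi(a|s)\,G_{\pi,f}(s,a).\tag{2}$$

**The dynamics.** Fix a ratio $\rho>0$ and steps $\varepsilon_t>0$. Let $\nu_t$ be the law of the state in round $t$, and let $v_t(s,a)=\nu_t(s)\pi_t(a|s)$. MDP-E against MWU is the system
$$\begin{aligned}\pi_{t+1}(a|s)&\propto\pi_t(a|s)\exp\big(-\varepsilon_tQ_{\pi_t,l_{y_t}}(s,a)\big),\\ y_{t+1}(j)&\propto y_t(j)\exp\big(\rho\varepsilon_t\langle l^j,v_t\rangle\big),\qquad \nu_{t+1}=\nu_tP_{\pi_t}.\end{aligned}\tag{3}$$
We write $x=(\pi,y)\in\mathcal X=\Delta(A)^S\times\Delta_L$.

We call (3) *actual feedback*, and use it unless stated otherwise. *Stationary feedback* replaces $v_t$ by $d_{\pi_t}$. With actual feedback and $\varepsilon_t\propto1/\sqrt t$, the usual MWU bound gives the adversary $O(\sqrt T)$ regret against every sequence of policies. It is therefore a strategic adversary in the sense of Dinh et al.

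Stationary feedback lacks this guarantee. Take $S=A=\{0,1\}$, let the next state equal the action with probability $3/4$, and set $l^1=\mathbf 1\{s=a\}=1-l^2$. If the agent alternates between the two constant policies, stationary feedback values $l^1$ at $3/4$ although it pays $1/4$. The adversary's regret is then linear.

**Equilibria.** Let $x^*=(\pi^*,y^*)$ be an NE of the game $H(x)=\langle l_y,d_\pi\rangle$. Write $d^*,\nu^*,l^*$ for the associated objects. Let $K\subseteq S\times A$ and $J$ be the supports of $\pi^*$ and $y^*$. Define
$$\Theta=\Big\{\theta\in\mathbb R^K:\sum_a\pi^*(a|s)\theta(s,a)=0\ \ \forall s\Big\},\qquad U=\Big\{u\in\mathbb R^J:\sum_ju_j=0\Big\},$$
with inner products $(\theta,\theta')=\sum_Kd^*\theta\theta'$ and $(u,u')=\sum_Ju_ju'_j/y^*_j$. Let $M:U\to\Theta$ be the map $Mu=G_{\pi^*,l_u}|_K$.

**Definition 1.** The NE is *regular* if $G_{\pi^*,l^*}>0$ outside $K$, $\langle l^j,d^*\rangle<H(x^*)$ outside $J$, and $M$ is bijective. It is *mixed* if $m=|J|-1\ge1$.

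A regular NE is the only NE of its game (Lemma 2). We measure distance to it by
$$E(x)=\sum_s\nu^*(s)\,\mathrm{KL}\big(\pi^*(\cdot|s)\,\|\,\pi(\cdot|s)\big)+\rho^{-1}\mathrm{KL}(y^*\|y).$$

**Definition 2.** The NE is *attracting* if there are $\varepsilon_0,r_0>0$ with the following property. For all non-increasing steps $\varepsilon_t\le\varepsilon_0$, all $\nu_1$, and all $x_1$ with $E(x_1)<r_0$,
$$E(x_t)\le C\exp\Big(-c\sum_{n<t}\varepsilon_n^2\Big),\tag{4}$$
where $C,c>0$ depend only on the OMDP, $\rho$ and $E(x_1)$. It is *globally attracting* if we can take $r_0=\infty$. It is *unstable* if, for every sufficiently small constant step and every $\nu_1$, the set of $x_1$ from which $x_t$ converges has Lebesgue measure zero.

Global attraction covers every interior start, including the uniform one. For $\varepsilon_t=\varepsilon_1/\sqrt t$, both learners keep their usual $O(\sqrt T)$ regret guarantees, and (4) is a polynomial rate.

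## 4 MDP-Expert against Stationary Feedback

Let $\Gamma(x)=\langle l^*,d_\pi\rangle-\langle l_y,d^*\rangle\ge0$. Primes denote the next round.

**Lemma 1.** If $E(x)<\infty$, one step of (3) gives
$$E(x')-E(x)=-\varepsilon\Gamma(x)+\varepsilon\langle l_y-l^*,v-d_\pi\rangle+\sum_s\nu^*(s)\mathrm{KL}(\pi_s\|\pi'_s)+\rho^{-1}\mathrm{KL}(y\|y').\tag{5}$$

*Proof.* If $p'_i\propto p_ie^{w_i}$, then $\mathrm{KL}(p^*\|p')-\mathrm{KL}(p^*\|p)=\langle p-p^*,w\rangle+\mathrm{KL}(p\|p')$. By (1), the agent's linear terms sum to $\varepsilon\langle l_y,d^*-d_\pi\rangle$. The adversary's linear term is $\varepsilon\langle l_y-l^*,v\rangle$. Adding them gives (5). ∎

Stationary feedback deletes the second term of (5), and the behaviour known from matrix games persists.

**Theorem 1.** Under stationary feedback, every regular mixed NE is unstable.

(See Appendix A.4.)

## 5 The Lag Index

Take a singular value decomposition $Mu_r=\sigma_r\theta_r$, $r=1,\dots,m$, with orthonormal bases $(u_r)$ and $(\theta_r)$. Put $f_r=l_{u_r}$. Let $(s_n,a_n)_{n\ge0}$ be the stationary trajectory of $\pi^*$.

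**Definition 3.** The *lag index* of mode $r$ is
$$h_r=\sum_{n\ge0}(n+1)\,\mathbb E\big[G_{\pi^*,f_r}(s_0,a_0)\,f_r(s_n,a_n)\big].\tag{6}$$

The $n$-th expectation is the effect on $f_r$, after $n$ rounds, of a one-round policy change in this mode. These effects sum to $\sigma_r^2$, so $h_r/\sigma_r^2$ is one plus their mean delay. An early effect that is later partly reversed can make this delay negative. Computing the indices takes one singular value decomposition and two Poisson equations per mode.

**Theorem 2.** Let $x^*$ be a regular mixed NE with distinct $\sigma_1,\dots,\sigma_m$. If $\max_rh_r<0$, it is attracting. If $\max_rh_r>0$, it is unstable.

(See Appendix A.4.) The criterion does not depend on $\rho$. It also decides almost every game.

**Proposition 1.** Fix $P$. For almost every choice of losses, the NE is regular, the $\sigma_r$ are distinct, and all $h_r$ are nonzero.

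(See Appendix A.6.)

## 6 Global Last-Round Convergence to NE in OMDPs

Consider a regular NE with $J=\{1,2\}$. The agent then randomises in just one state $\bar s$, between two actions $a^0,a^1$. Let $\pi^p$ play $a^1$ there with probability $p$ and agree with $\pi^*$ elsewhere. With $f=l^1-l^2$, define
$$\Delta_p(e)=Q_{\pi^p,e}(\bar s,a^1)-Q_{\pi^p,e}(\bar s,a^0),\qquad k(p)=-\frac{\Delta_p(V_{\pi^p,f})}{\Delta_p(f)}.$$
At the equilibrium probability $p^*$, the condition $h_1<0$ reads $k(p^*)>1$. The following condition extends this inequality to all $p$.

**Theorem 3.** Such an NE is globally attracting if
$$k(p)>\frac12+\frac{\nu^*(\bar s)}{2\nu_{\pi^p}(\bar s)}\qquad\text{for all }p\in[0,1].\tag{7}$$

(See Appendix A.5.)

**Example.** Let $S=A=\{0,1\}$, $P(1|0,a)=\frac14+\frac a2$ and $P(1|1,a)=\frac12$. Set $f(0,0)=1$, $f(0,1)=5$, $f(1,\cdot)=-3$, and $l^{1,2}=\mathbf 1_{(1,1)}\pm f/2$. The NE has $p^*=\frac12$ in state $0$, action $0$ in state $1$, and $y^*=(\frac12,\frac12)$. Here
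$$\Delta_p(f)=\frac4{3+2p},\qquad k(p)=\frac{8(1+p)}{3+2p}\ge\frac83,$$
while the right side of (7) is at most $9/8$. So the NE is globally attracting. To first order, the adversary observes
$$\langle f,v_t\rangle=\tfrac12\big[(p_t-p^*)+3(p_t-p_{t-1})\big].$$
The chain thus hands it an extrapolation of the agent's play.

Every kernel in which actions matter supports this behaviour.

**Theorem 4.** Fix $P$ and $L\ge2$. The following are equivalent.

1. Some state has two actions with different transition laws.
2. Some choice of losses has an attracting regular mixed NE.
3. A nonempty open set of losses in $[0,1]^{L\times S\times A}$ has a globally attracting regular mixed NE.

(See Appendix A.7.)

The losses need not be designed. Let $|S|\ge3$ and $|A|\ge2$. Let $R$ be any kernel with $R(s|s,a)=0$ and $R(\cdot|s,a)\ne R(\cdot|s,a')$ for $a\ne a'$. Consider
$$P(\cdot|s,a)=(1-\delta)\mathbf 1_s+\delta\big[(1-\zeta)\,\mathrm{Unif}(S)+\zeta R(\cdot|s,a)\big].$$
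Here $\delta$ is the rate at which the state is resampled, and $\zeta$ is the agent's influence on the outcome.

**Theorem 5.** Let $L=2$ and draw all loss entries independently and uniformly from $[0,1]$. Let $\zeta\to0$ and $\delta/\zeta\to0$, with $\delta,\zeta>0$. Conditional on being mixed, the NE is globally attracting with probability tending to $1/2$, and unstable with probability tending to $1/2$.

(See Appendix A.8.) At $\zeta=0$ the first probability is zero. An arbitrarily weak influence therefore suffices if the chain is slow enough.

## 7 Last-Round Convergence under Shaping

A *shaping* replaces each $l^j$ by $l^j+P\varphi_j-\varphi_j$, for some $\varphi_j\in\mathbb R^S$. It preserves $H$, the equilibria, all advantages, and the entire trajectory under stationary feedback. It changes the cumulative expected payoff of each $l^j$ by a bounded amount.

Choose one supported action $a_s$ in each state. The *transition differences* of a regular NE are the $m$ vectors $P(\cdot|s,a)-P(\cdot|s,a_s)$ with $(s,a)\in K$ and $a\ne a_s$.

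**Theorem 6.** Fix $P$. For almost every choice of losses with a mixed NE, the following hold.

1. If all transition differences vanish, the NE is unstable under every shaping.
2. Otherwise, some shaping makes it attracting and another makes it unstable.
3. If the transition differences are linearly independent, some shaping makes it globally attracting.

For almost every $P$, the hypothesis of part 3 holds whenever $|J|\le|S|$.

(See Appendix A.9.) The potentials in part 3 are constructed from the equilibrium support. The learners still run (3) and are given no information about the NE.

## 8 Conclusion

Plain MDP-E and MWU can converge to a mixed equilibrium, and whether they do depends on the timing of the losses as well as on the game. Our results concern expected payoffs and step sizes below a game-dependent threshold, and instability is proved only for constant steps. We leave open the case of feedback from a single sampled trajectory, and a necessary and sufficient condition for global attraction in a given game.

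## References

- Bailey, J. P.; Piliouras, G. 2018. Multiplicative weights update in zero-sum games. *EC*.
- Benveniste, A.; Métivier, M.; Priouret, P. 1990. *Adaptive Algorithms and Stochastic Approximations*. Springer.
- Daskalakis, C.; Panageas, I. 2019. Last-iterate convergence: zero-sum games and constrained min-max optimization. *ITCS*.
- Ding, D.; Wei, C.-Y.; Zhang, K.; Ribeiro, A. 2023. Last-iterate convergent policy gradient primal-dual methods for constrained MDPs. *NeurIPS*.
- Dinh, L. C.; Mguni, D. H.; Tran-Thanh, L.; Wang, J.; Yang, Y. 2021. Online Markov decision processes with non-oblivious strategic adversary. arXiv:2110.03604.
- Even-Dar, E.; Kakade, S. M.; Mansour, Y. 2009. Online Markov decision processes. *Math. Oper. Res.* 34(3).
- Flokas, L.; et al. 2020. No-regret learning and mixed Nash equilibria: they do not mix. arXiv:2010.09514.
- Fox, M. J.; Shamma, J. S. 2013. Population games, stable games, and passivity. *Games* 4(4).
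- Fujimoto, Y.; Abe, K.; Ariu, K. 2025. Learning from delayed feedback in games via extra prediction. arXiv:2509.22426.
- Geng, Y.; et al. 2026. Exploration stabilizes learning dynamics and promotes cooperation in stochastic games. arXiv:2601.07142.
- Harsanyi, J. C. 1973. Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* 2.
- Mertikopoulos, P.; Papadimitriou, C.; Piliouras, G. 2018. Cycles in adversarial regularized learning. *SODA*.
- Moskovitz, T.; et al. 2023. ReLOAD: reinforcement learning with optimistic ascent-descent for last-iterate convergence in constrained MDPs. *ICML*.
- Ng, A. Y.; Harada, D.; Russell, S. 1999. Policy invariance under reward transformations. *ICML*.
- Omelchenko, A. 2026. Same mean lag, different stability: periodic implementation in adaptive competition. arXiv:2607.00227.
- Shamma, J. S.; Arslan, G. 2005. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Trans. Autom. Control* 50(3).
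- Stooke, A.; Achiam, J.; Abbeel, P. 2020. Responsive safety in reinforcement learning by PID Lagrangian methods. *ICML*.

## A Appendix

### A.1 Notation and Basic Facts

Constants $c,C>0$ may depend on the OMDP and $\rho$, but not on $t$ or the step sizes. By Assumption 1, $\nu_\pi$ is bounded away from zero, and $\nu_\pi$ and $V_{\pi,f}$ are rational in $\pi$ with no poles near the policy polytope. The Poisson equation $(I-P_\pi)V_{\pi,f}=f_\pi-\langle f,d_\pi\rangle$ gives two facts.

**(F1)** If $\pi,\pi'$ are supported on $K$ and $G_{\pi,f}=0$ on $K$, then $G_{\pi',f}=G_{\pi,f}$. Indeed, $V_{\pi,f}$ then solves the Poisson equation of $\pi'$.

**(F2)** Replacing $f$ by $f+P\varphi-\varphi$ preserves $\langle f,d_\pi\rangle$ and $G_{\pi,f}$. It changes $V_{\pi,f}$ to $V_{\pi,f}-\varphi$ plus a constant.

Group the coordinates of $x$ into blocks, one for each state and one for the adversary. Define
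$$g_{(s,a)}=-G_{\pi,l_y}(s,a),\qquad g_j=\rho\langle l^j-l_y,d_\pi\rangle,\qquad X_i=x_ig_i,$$
$$D_1=\langle G_{\pi,l_y}^2,d_\pi\rangle,\qquad D_2=\rho\sum_jy_j\langle l^j-l_y,d_\pi\rangle^2,\qquad N=D_1+D_2+\Gamma.$$
The vector field $X$ is the small-step limit of the dynamics. With $\|w\|_x^2=\sum_ix_iw_i^2$, we have
$$|X|\le C\|g\|_x\le C'\sqrt N,\qquad \partial_\pi H[X]=-D_1,\qquad\partial_yH[X]=D_2.\tag{8}$$

Let $F$ be the face of $\mathcal X$ supported on $K$ and $J$. By (1), optimality of $\pi^*$ gives $G_{\pi^*,l^*}\ge0$, with equality on $K$. By (F1), $G_{\pi,l^*}=0$ on $K$ throughout $F$.

Parametrise $F$ by $\pi=\pi^*(1+\theta)$ and $y=y^*+u$. For $w\in U$ we have $\langle l_w,d^*\rangle=0$, so (2) gives $\langle l_w,d_\pi\rangle=(Mw,\theta)$ to first order. Hence the linear part of $X$ and the quadratic parts of $D_1,D_2$ on $F$ are
$$\dot\theta=-Mu,\qquad\dot u=\rho M^\top\theta,\qquad D_1\approx|Mu|^2,\qquad D_2\approx\rho|M^\top\theta|^2.\tag{9}$$

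The Jacobian of $X$ at $x^*$ is block triangular. Its diagonal blocks are (9) and the scalars $g_i(x^*)$ for unsupported $i$. So regularity is equivalent to invertibility of this Jacobian. By the implicit function theorem on $F$, a regular NE persists with the same supports, and moves continuously, under small changes of the losses and kernel.

Let $\mathrm{off}(x)$ be the total mass outside $K$ and $J$. Every $x$ is within $C\,\mathrm{off}(x)$ of some $\bar x\in F$. At a regular NE,
$$\Gamma(x)=\langle G_{\pi^*,l^*},d_\pi\rangle+\sum_jy_j\big(H(x^*)-\langle l^j,d^*\rangle\big)\ge c\,\mathrm{off}(x).\tag{10}$$

**Lemma 2.** Let $x^*$ be regular. Then $E\ge c(\mathrm{off}(x)+|x-x^*|^2)$. For each finite $\bar E$, we have $N\ge c_{\bar E}E$ on $\{E\le\bar E\}$, with $c_{\bar E}>0$. Moreover, $x^*$ is the only NE.

*Proof.* The first claim follows from Pinsker's inequality and $\mathrm{KL}(p\|q)\ge1-q(\operatorname{supp}p)$.

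Near $x^*$, smoothness gives $E(x)\le C(\mathrm{off}(x)+|\bar x-x^*|^2)$. By (9), $c|\bar x-x^*|^2\le N(\bar x)\le N(x)+C\,\mathrm{off}(x)$. With (10), this proves $E\le CN$ near $x^*$.

By compactness, it remains to show that $N(x)=0$ and $E(x)<\infty$ force $x=x^*$. Such an $x$ has supports exactly $K$ and $J$. From $D_1=0$ and (F1) we get $Mu=0$, so $y=y^*$. From $D_2=0$ and (1) we get $\langle Mw,d_\pi\rangle=0$ for all $w\in U$. Since $M$ is onto, each $d_\pi(s,\cdot)$ is proportional to $\pi^*(\cdot|s)$, so $\pi=\pi^*$.

Finally, the equilibria form a convex set in the coordinates $(d,y)$. The midpoint of $x^*$ and any equilibrium has $N=0$ and $E<\infty$, so it equals $x^*$. ∎

### A.2 A Certificate for Convergence

Put $V_x=V_{\pi,l_y-l^*}$. Define a one-form $\omega$ and a function $\Lambda$ by
$$\omega_x[\delta x]=-\partial\nu_\pi[\delta\pi]\cdot V_x=-\sum_{s,a}\nu_\pi(s)\,\delta\pi(a|s)\,G_{\pi,V_x}(s,a),$$
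$$\Lambda=\tfrac12\sum_{s,a}\nu^*(s)\pi(a|s)G_{\pi,l_y}(s,a)^2+\tfrac12D_2.$$
They account for the lag term and the KL terms of (5), respectively. For a one-form $\alpha$ with coefficients $\alpha_i$, let $\mathrm{Var}_x(\alpha)$ be the sum over blocks of the variance of $\alpha_i$ under $x$.

**Lemma 3.** Let $x^*$ be regular, let $\Psi$ be smooth, and put $\alpha=\omega+d\Psi$. Suppose that
$$\Lambda+\alpha[X]\le-cN,\qquad\mathrm{Var}_x(\alpha)\le CN.\tag{11}$$
If (11) holds on $F$ near $x^*$, then $x^*$ is attracting. If it holds on all of $F$, then $x^*$ is globally attracting.

*Proof.* All quantities in (11) are Lipschitz. Comparing $x$ with $\bar x$ and using (10) gives
$$\Lambda+\alpha[X]\le-cN+C\Gamma,\qquad\mathrm{Var}_x(\alpha)\le CN\tag{12}$$
near $x^*$ in $\mathcal X$, or on all of $\mathcal X$, respectively.

*Step 1: increments.* Let $\xi=\nu-\nu_\pi$, measured in the $\ell_1$ norm, and put
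$$\mathcal R=\varepsilon^3N+\varepsilon^2\sqrt N|\xi|+\varepsilon^2|\xi|^2.$$
The update is $x'_i\propto x_ie^{\varepsilon\tilde g_i}$. Here $\tilde g$ is bounded and centred in each block, $\tilde g=g+O(|\xi|)$, and $\tilde g=g$ in the agent's blocks. Write $x'_i-x_i=x_iw_i$. Then $w_i=\varepsilon\tilde g_i+O(\varepsilon^2\tilde g_i^2+\varepsilon^2\|\tilde g\|_x^2)$, and so
$$\|w-\varepsilon g\|_x\le C(\varepsilon^2\sqrt N+\varepsilon|\xi|),\quad|x'-x|\le C\varepsilon(\sqrt N+|\xi|),\quad|\pi'-\pi|\le C\varepsilon\sqrt N.$$
Since $w-\varepsilon g$ is centred in each block, Cauchy–Schwarz and (12) give
$$\varepsilon\alpha[x'-x]=\varepsilon^2\alpha[X]+O(\mathcal R).$$
Each KL term in (5) equals $\log\sum_ix_ie^{\varepsilon\tilde g_i}$ over its block. Their weighted sum is therefore $\varepsilon^2\Lambda+O(\mathcal R)$.

*Step 2: the lag.* We have $\xi'=\xi P_\pi-(\nu_{\pi'}-\nu_\pi)$. Hence
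$$|\xi'|\le\gamma|\xi|+C\varepsilon\sqrt N,\qquad|\xi'|^2\le\gamma|\xi|^2+C\varepsilon^2N.$$
Because $\xi$ sums to zero, the Poisson equation gives
$$\begin{aligned}\langle l_y-l^*,v-d_\pi\rangle&=(\xi-\xi P_\pi)\cdot V_x\\&=\xi\cdot V_x-\xi'\cdot V_{x'}+\omega_x[x'-x]+O\big(|\xi'||x'-x|+|x'-x|^2\big).\end{aligned}$$
After multiplication by $\varepsilon$, the error is $O(\mathcal R)$.

*Step 3: descent.* Normalise $\Psi(x^*)=0$ and let $Y=\xi\cdot V_x+\Psi(x)+|\xi|^2$. Substituting Steps 1 and 2 into (5) and expanding $\Psi$ gives
$$(E'+\varepsilon Y')-(E+\varepsilon Y)\le-\varepsilon\Gamma+\varepsilon^2(\Lambda+\alpha[X])-(1-\gamma)\varepsilon|\xi|^2+C\mathcal R.$$
Apply (12) and $2\varepsilon^2\sqrt N|\xi|\le\varepsilon^{5/2}N+\varepsilon^{3/2}|\xi|^2$. For $\varepsilon\le\varepsilon_0$ small enough,
$$E'+\varepsilon Y'\le E+\varepsilon Y-c(\varepsilon^2N+\varepsilon|\xi|^2).\tag{13}$$

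*Step 4: iteration.* Since $\omega_{x^*}=0$, the second inequality of (11) shows that $d\Psi(x^*)$ vanishes along $F$. Lemma 2 then gives $|\Psi|\le CE$ and $|V_x|^2\le CE$. Thus
$$-CE+\tfrac12|\xi|^2\le Y\le CE+2|\xi|^2.$$
For small $\varepsilon_0$, the quantity $E+\varepsilon Y$ is therefore within a factor $2$ of $E+\varepsilon|\xi|^2$.

Let $W_t=E(x_t)+\varepsilon_tY_t$. Lowering the weight of $Y_{t+1}$ from $\varepsilon_t$ to $\varepsilon_{t+1}$ multiplies the left side of (13) by at most $1+C(\varepsilon_t-\varepsilon_{t+1})$. The product of these factors is at most $e^{C\varepsilon_0}\le2$. By induction, $W_t\le2W_1$ and
$$E(x_t)\le\bar E:=8\big(E(x_1)+4\varepsilon_0\big).$$
In the local case, choose $r_0$ and $\varepsilon_0$ so that (12) holds on this sublevel set. By Lemma 2, the right side of (13) is at most $(1-c'\varepsilon_t^2)W_t$, with $c'$ depending on $\bar E$. This proves (4). ∎

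### A.3 A Certificate for Instability

For a constant step $\varepsilon$, let $\Phi$ be the one-round map on $(x,\xi)$, under either feedback.

**Lemma 4.** Let $x^*$ be regular and $\varepsilon$ sufficiently small. If $D\Phi(x^*,0)$ has an eigenvalue of modulus greater than $1$, then for every $\nu_1$ the set of $x_1$ from which $x_t$ converges is null.

*Proof.* Suppose $x_t$ converges from an interior start. Then $\xi_t\to0$. The limiting ratios $x'_i/x_i$ equal $1$ on the support of the limit and are at most $1$ elsewhere. So $g\le0$ at the limit, which is therefore the NE $x^*$.

Tangent vectors satisfy
$$\delta x'=\delta x+O(\varepsilon)(|\delta x|+|\delta\xi|),\qquad|\delta\xi'|\le\gamma|\delta\xi|+C|\delta x|.$$
For a large constant $C_1$ and small $\varepsilon$, the cone $|\delta\xi|\le C_1|\delta x|$ is invariant, and $|\delta x'|\ge|\delta x|/2$ on it. Hence the derivative of $x_1\mapsto(x_t,\xi_t)$ has as its image a graph $T$ over the whole $x$-space, with slope at most $C_1$.

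Let $\mathcal E^f$ be the spectral subspace of $D\Phi(x^*,0)$ for moduli below $(1+\gamma)/2$. It tends to $\{\delta x=0\}$ as $\varepsilon\to0$. So for small $\varepsilon$, every such graph $T$ and every vector $e$ admit $e^f\in\mathcal E^f$ with
$$e+e^f\in T,\qquad|e^f|\le C|e|.\tag{14}$$

Fix $\varepsilon$. Split the space as $\mathcal E^u\oplus\mathcal E^{cs}$, according to whether the modulus exceeds $1$. Choose norms and $1<\lambda_1<\lambda_2$ so that the derivative expands $\mathcal E^u$ by at least $\lambda_2$ and has norm at most $\lambda_1$ on $\mathcal E^{cs}$.

Given $\beta>0$, take a sufficiently small ball around $(x^*,0)$. If the difference $\Delta$ of two points in the ball has $|\Delta^u|>\beta|\Delta^{cs}|$, then $\Phi$ preserves this inequality and multiplies $|\Delta^u|$ by at least $\lambda_1$. Two orbits that stay in the ball forever must therefore satisfy $|\Delta^u|\le\beta|\Delta^{cs}|$.

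Suppose the convergent starts have positive measure. Then, for some $t$, so do the starts whose orbits remain in the ball from round $t$ on. At a density point of this set, every direction is a limit of secants. Hence $T\subseteq\{|\Delta^u|\le\beta|\Delta^{cs}|\}$ there. For small $\beta$, this contradicts (14) with $0\ne e\in\mathcal E^u$. ∎

### A.4 Proofs of Theorems 1 and 2

In this subsection, all value functions and advantages refer to $\pi^*$. Define $b(u,w)=(Mu,G_{V_{l_w}}|_K)$.

Since $\langle f_r,d^*\rangle=0$, summing (6) gives $h_r=\mathbb E_{d^*}[G_{f_r}Q_{Q_{f_r}}]$. Now $Q_f=G_f+V_f$ and $Q_{G_f}=G_f$, and $G_f$ is orthogonal to functions of the state. Therefore
$$h_r=\sigma_r^2+b(u_r,u_r).\tag{15}$$

On $F$, write $\theta=\sum_rp_r\theta_r$, $u=\sqrt\rho\sum_rq_ru_r$ and $z_r=p_r+iq_r$. By (9), the linear part $\Omega$ of $X$ is the rotation $\dot z_r=i\sqrt\rho\,\sigma_rz_r$.

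*Attraction.* On $F$,
$$\Lambda+\omega[X]=\frac\rho2\sum_r\sigma_r^2|z_r|^2+\rho\sum_{r,r'}b(u_r,u_{r'})q_rq_{r'}+O(|z|^3).$$
Each quadratic monomial in $z,\bar z$ is an eigenfunction of differentiation along $\Omega$. Since the $\sigma_r$ are positive and distinct, only the monomials $|z_r|^2$ have eigenvalue zero. So a real quadratic $\Psi$ cancels all the others. The coefficient of $|z_r|^2$ in $q_r^2$ is $1/2$, and we obtain
$$\Lambda+\alpha[X]=\frac\rho2\sum_rh_r|z_r|^2+O(|z|^3).$$
Also $\alpha=O(|z|)$ along $F$, and $N$ is comparable to $|z|^2$ near $x^*$. If all $h_r<0$, Lemma 3 applies.

*Instability.* The face $F$ is invariant. Regarding $z$ as a vector in $\mathbb R^{2m}$, the linearisation of $\Phi$ over $F$ is
$$z'=z+\varepsilon\Omega z+\varepsilon\mathsf B\xi,\qquad\xi'=\xi P_{\pi^*}-\varepsilon\mathsf Cz,$$
where $z\cdot\mathsf B\xi=\xi\cdot(l_u)_{\pi^*}$ and $\mathsf Cz=\partial\nu_\pi[-\pi^*Mu]$.

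If $\mathsf B=0$ or $\mathsf C=0$, this map has the eigenvalues $1\pm i\varepsilon\sqrt\rho\,\sigma_r$, and Lemma 4 applies. Stationary feedback has $\mathsf B=0$, which proves Theorem 1.

In general, the spectral subspace for the eigenvalues near $1$ depends smoothly on $\varepsilon$. Invariance shows that it is the graph
$$\xi=\varepsilon\mathsf Kz+O(\varepsilon^2|z|),\qquad\mathsf Kz=-(\mathsf Cz)(I-P_{\pi^*})^{-1},$$
with the inverse taken on vectors of sum zero. The map on this graph is $I+\varepsilon\Omega+\varepsilon^2\mathsf{BK}+O(\varepsilon^3)$. By (2),
$$z\cdot\mathsf{BK}z=-(\mathsf Cz)\cdot V_{l_u}=b(u,u).$$

The matrix $\Omega$ is skew-symmetric with simple eigenvalues and unit eigenvectors $e=(e_{p_r}\mp ie_{q_r})/\sqrt2$. First-order perturbation gives the eigenvalues
$$\lambda_r^\pm=1\pm i\varepsilon\sqrt\rho\,\sigma_r+\varepsilon^2\,\bar e^{\top}\mathsf{BK}e+O(\varepsilon^3),$$
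and $\operatorname{Re}\bar e^{\top}\mathsf{BK}e=\frac\rho2b(u_r,u_r)$. By (15),
$$|\lambda_r^\pm|^2=1+\rho\varepsilon^2h_r+O(\varepsilon^3).$$
If some $h_r>0$, Lemma 4 applies. ∎

### A.5 Proof of Theorem 3

By regularity and (F1), $\Delta_p(f)\ne0$ on $[0,1]$, so $k$ is continuous. On $F$, the loss $l_y-l^*$ is a multiple of $f$. On $K$, an advantage is determined by its difference $\Delta_p$. Hence $G_{\pi,V_x}=-k(p)G_{\pi,l_y}$ on $K$. This gives $h_1=\sigma_1^2(1-k(p^*))$ and $\omega=k(p)\,\partial_\pi H$ along $F$.

Take $\Psi=-\beta H$. Then $\alpha=(k-\beta)\partial_\pi H-\beta\,\partial_yH$, so $\mathrm{Var}_x(\alpha)\le CN$. By (8),
$$\Lambda+\alpha[X]=\Big(\frac{\nu^*(\bar s)}{2\nu_{\pi^p}(\bar s)}-k(p)+\beta\Big)D_1+\Big(\frac12-\beta\Big)D_2.$$
By (7) and compactness, both coefficients are uniformly negative for $\beta$ slightly above $1/2$. Since $\Gamma=0$ on $F$, Lemma 3 applies globally. ∎

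### A.6 Proof of Proposition 1

Let $\mathcal B=\{G_{\pi^*,\varphi}|_K:\varphi\in\mathbb R^S\}\subseteq\Theta$. We have
$$G_{\pi^*,\varphi}(s,a)=\big(P(\cdot|s,a)-P_{\pi^*}(s,\cdot)\big)\cdot V_{\pi^*,\varphi},$$
and $V_{\pi^*,\varphi}$ ranges over all state functions up to constants. So $\mathcal B=0$ exactly when all transition differences vanish. We prove the proposition together with two further properties of almost every game.

**(G1)** The Jacobian of $X$ is invertible at every zero in $\mathcal X$.

**(G2)** If $\mathcal B\ne0$, no $\theta_r$ is orthogonal to $\mathcal B$.

Fix a face of $\mathcal X$ and a supported reference coordinate in each block. In the relative interior of the face, $X=0$ exactly when the supported differences $g_i-g_{\rm ref}$ vanish. Their number equals the dimension of the face.

At a given $x$, add $e+c_j$ to each $l^j$, where $e_\pi=0$ and the $c_j$ are constants. This adds $e$ to $G_{\pi,l_y}$ and $c_j$ to $\langle l^j,d_\pi\rangle$. So the map from the losses to all differences, supported or not, is a submersion.

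By parametric transversality, for almost all losses zero is a regular value of the supported differences. By a dimension count, no unsupported difference vanishes at the same point. The block triangular Jacobian is then invertible. There are finitely many faces, so (G1) follows, and with it regularity.

Among regular games, each remaining property fails on a semialgebraic set. It suffices to show that these sets have empty interior.

For $j\in J$, add $e^j\in\Theta$, extended by zero, to $l^j$, subject to $\sum_jy^*_je^j=0$. This preserves $x^*$ and $\mathcal B$, and adds an arbitrary linear map $U\to\Theta$ to $M$. An arbitrarily small change therefore makes the singular values distinct and achieves (G2).

If $\mathcal B=0$, then $h_r=\sigma_r^2>0$. Otherwise, by (F2) and (15), a shaping changes $h_r$ by
$$-\sigma_r\big(\theta_r,G_{\pi^*,\varphi_{u_r}}|_K\big),\qquad\text{where }\varphi_u=\sum_ju_j\varphi_j.\tag{16}$$
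The functions $\varphi_{u_1},\dots,\varphi_{u_m}$ can be prescribed independently. By (G2), an arbitrarily small shaping makes all $h_r$ nonzero. ∎

### A.7 Proof of Theorem 4

**Lemma 5.** Suppose the transition differences are linearly independent. Then every loss $e$ has a state function $\varphi$ such that $G_{\pi,\varphi}=G_{\pi,e}$ on $K$ for all $\pi$ supported on $K$.

*Proof.* By independence, there is $\psi\in\mathbb R^S$ with
$$\big(P(\cdot|s,a)-P(\cdot|s,a_s)\big)\cdot\psi=e(s,a)-e(s,a_s)\quad\text{on }K.$$
Then $e-P\psi+\psi$ agrees on $K$ with a state function $\varphi$. For such $\pi$, advantages on $K$ depend only on the loss on $K$. Now apply (F2). ∎

Statement 3 implies statement 2. If statement 1 fails, $\nu_\pi$ is constant, so $\mathsf C=0$ in Appendix A.4 and every regular mixed NE is unstable. Thus 2 implies 1.

Assume 1, with actions $a^0,a^1$ at state $\bar s$. Let $\pi^*$ mix them equally and be deterministic elsewhere. Put
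$$f=\mathbf 1_{(\bar s,a^1)}-\mathbf 1_{(\bar s,a^0)},\qquad l^{1,2}=\mathbf 1_{K^c}\pm f/2,\qquad l^j\equiv-1\quad(j\ge3).$$
Then $\pi^*$ and $y^*=(\frac12,\frac12,0,\dots,0)$ form a regular mixed NE.

Shape each $l^j$ by $\kappa\varphi_j$, where $\varphi_j$ is given by Lemma 5 for $l^j$. By (F2), this adds $\kappa$ to $k(p)$, so (7) holds for large $\kappa$. Rescaling the losses into $(0,1)$ leaves $k$ unchanged. Regularity and (7) persist under small perturbations, so Theorem 3 gives statement 3. ∎

### A.8 Proof of Theorem 5

The matrix $I-P_\pi$ is proportional to $\delta$. Hence $\nu_\pi$, all advantages and the NE are independent of $\delta$, while $V_{\pi,f}$ and $k(p)$ are proportional to $1/\delta$.

At $\zeta=0$, the NE is almost surely regular by Proposition 1. It is mixed with positive probability, because the unshaped construction in Appendix A.7 works for every kernel. Its supports persist for small $\zeta$.

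Fix a mixed support, and let $w=R(\cdot|\bar s,a^1)-R(\cdot|\bar s,a^0)$. At $\delta=1$, a state function $\varphi$ has $\Delta_p(\varphi)=\zeta\,w\cdot V_{\pi^p,\varphi}$. At $\delta=1$ and $\zeta=0$, the function $V_{\pi,e}$ equals $e_\pi$ up to a constant. So as $\zeta\to0$, uniformly in $p$,
$$\frac\delta\zeta\,k(p)\longrightarrow\chi:=-\frac{\sum_{s\ne\bar s}w(s)f(s,a_s)}{f(\bar s,a^1)-f(\bar s,a^0)}.$$
The limit is independent of $p$ because $w(\bar s)=0$. It is almost surely nonzero because $w\ne0$.

Now exchange the entries at $(\bar s,a^0)$ and $(\bar s,a^1)$ in both loss vectors. This preserves their distribution. At $\zeta=0$ it merely relabels two actions, so it also preserves the equilibrium support. It reverses the sign of $\chi$. Hence each sign has conditional probability $1/2$.

Since $\zeta/\delta\to\infty$, a positive $\chi$ eventually gives (7), and a negative $\chi$ eventually gives $h_1>0$. Theorems 2 and 3 and bounded convergence finish the proof. ∎

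### A.9 Proof of Theorem 6

Take losses satisfying Proposition 1, (G1) and (G2). By (F2), shaping preserves $X$, $M$, $N$ and $\Lambda$.

In part 1 we have $\mathcal B=0$, so $h_r=\sigma_r^2>0$ under every shaping. In part 2, (16) and (G2) let us prescribe all the $h_r$ freely. Both parts follow from Theorem 2.

For part 3, (G1) and compactness show that the zero set $Z$ of $X$ is finite and that $|X(x)|\ge c\operatorname{dist}(x,Z)$. Let $\omega$ be the one-form of the unshaped game. Choose a smooth $\Psi_0$ with $d\Psi_0=-\omega$ at each point of $Z$, and put $\alpha_0=\omega+d\Psi_0$. By (8),
$$|\alpha_0|\le C\operatorname{dist}(x,Z)\le C'\sqrt N,\qquad\Lambda+\alpha_0[X]\le C_0N.$$

Shape $l^j$ by $\kappa\varphi_j$, with $\varphi_j$ from Lemma 5. For $x\in F$ we have $G_{\pi,\varphi_{y-y^*}}=G_{\pi,l_y}$ on $K$. By (F2), the shaped one-form is therefore $\omega+\kappa\,\partial_\pi H$ along $F$. Taking $\Psi=\Psi_0-\frac\kappa2H$ gives, on $F$,
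$$\alpha=\alpha_0+\frac\kappa2(\partial_\pi H-\partial_yH),\qquad\Lambda+\alpha[X]\le\Big(C_0-\frac\kappa2\Big)N,\qquad\mathrm{Var}_x(\alpha)\le C_\kappa N.$$
The constant $C_0$ does not depend on $\kappa$. For $\kappa>2C_0$, Lemma 3 gives global attraction.

Finally, if $|J|\le|S|$, there are $m\le|S|-1$ transition differences in the $(|S|-1)$-dimensional space of vectors with sum zero. Each involves its own non-reference row of $P$, so they are independent for almost every $P$. There are finitely many supports, which proves the last claim. ∎
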